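# The Uniform Expressiveness of Graph Neural Networks with Associative, Averaging, and Analytic Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the uniform expressiveness of graph neural networks (GNNs) for every aggregation function in three broad families. We consider undirected graphs with Boolean labels, and GNNs with unrestricted combination and classification functions, with or without global readout. For aggregation by a commutative monoid we prove a dichotomy. If some element has infinite order, the GNNs are as expressive as those with arbitrary aggregation. Otherwise they capture a finitary modal logic with threshold and modulo counting, which can be read off from the monoid. In particular, summation of natural numbers matches arbitrary aggregation even without readout, contrary to a published claim. Every decomposable average that is continuous and satisfies a compactness condition has exactly the expressiveness of max or that of mean, and the latter is infinitary ratio modal logic. For real-analytic aggregation, expressiveness is determined by the identities that the function satisfies. The classification of averages fails for simple ReLU GNNs: without readout, power means of distinct prime orders are incomparable.

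## 1 Introduction

A graph neural network (GNN) repeatedly updates the label of each node using an aggregate of the labels of its neighbours (Gilmer et al. 2017). The standard aggregation functions are sum, mean, and max, but many others are in use. They include moments and degree scalers (Corso et al. 2020), generalised means (Kortvelesy, Morad, and Prorok 2023), and learned commutative monoids (Ong and Veličković 2022).

Theoretical work has concentrated on the three standard functions; see the survey of Kuusisto and Lutz (2026). Xu et al. (2019) ranked them by distinguishing power, and Rosenbluth, Toenshoff, and Grohe (2023) studied when one approximates another. A finer measure is *uniform expressiveness*: which node classifiers can a single GNN compute on all graphs (Barceló et al. 2020)? Under this measure, the family of set-based aggregations corresponds to modal logic (ML), and the family of bounded aggregations to graded modal logic (GML) (Cuenca Grau, Feng, and Wałęga 2026). Arbitrary aggregation corresponds to infinitary GML (Ahvonen et al. 2024). Mean has been characterised non-uniformly, and uniformly relative to monadic second-order logic (Schönherr and Lutz 2026).

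Our starting point is the work of Hauke and Wałęga (2026), who ask how uniform expressiveness depends on the aggregation function. They compare max, mean, sum, and arbitrary aggregation. We take up their question for whole families of functions:

- Which levels of expressiveness occur, and how can we tell the level of a given function?
- Does any natural aggregation function lie between max and mean, between mean and sum, or above sum?

We answer these questions for commutative monoids, for *regular averages* (decomposable averages satisfying continuity and compactness conditions), and for real-analytic functions. We use the general architecture of Hauke and Wałęga, in which graphs are undirected and all functions other than aggregation are unrestricted. Table 1 summarises the results. There, $\mathcal{L}\mathrm{GML}_\omega$ and $\mathcal{L}\mathrm{RML}_\omega$ are infinitary graded and ratio modal logics, and $\mathrm{ML}[t,m]$ counts exactly below $t$ and modulo $m$ from $t$ on.

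| Aggregation function | Expressiveness | Examples |
|---|---|---|
| Monoid with an element of infinite order | $\mathcal{L}\mathrm{GML}_\omega$ | sum on $\mathbb N$, product, $p$-norms |
| Any other monoid | a union of logics $\mathrm{ML}[t,m]$ | gcd (ML), top-$k$ ($\mathrm{ML}[k,1]$), truncated sum (GML), xor ($\mathrm{ML}[0,2]$) |
| Regular average that ignores multiplicities | ML | max, min |
| Any other regular average | $\mathcal{L}\mathrm{RML}_\omega$ | mean, power means |
| Analytic function | determined by its identities | softmax attention ($\mathcal{L}\mathrm{RML}_\omega$), log-sum-exp ($\mathcal{L}\mathrm{GML}_\omega$) |

*Table 1: The classification (Theorems 8, 11, and 13). With readout, each logic gains global modalities.*

Thus no monoid and no regular average lies strictly between max and mean, or strictly between mean and sum. A monoid that can express "most neighbours satisfy $P_1$" can express everything that any aggregation can. We also obtain, for the general architecture, the tight characterisation of mean that Hauke and Wałęga note to be missing.

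The dichotomy for monoids requires a correction to their results. Their Proposition 10 states that, without readout, sum is weaker than arbitrary aggregation. We show that the two are equally expressive. For real-valued labels this already follows from known injective encodings (Amir et al. 2023; Bravo, Kozachinskiy, and Rojas 2024). The dichotomy needs it for natural numbers, where no encoding of an infinite alphabet has injective sums. We get around this by letting senders learn a bound on the degrees of their receivers.

Section 2 fixes the notation, and Section 3 links identities, colour refinement, and logics. Sections 4, 5, and 6 treat the three families. Section 7 examines simple GNNs, directed graphs, and the compactness condition. Section 8 concludes.

## 2 Preliminaries

**Graphs** A *graph* $G=(V,E,\lambda)$ is finite, undirected, and loop-free, with $\lambda:V\to\{0,1\}^d$ for some $d\ge1$. A node satisfies $P_i$ if the $i$th bit of its label is 1. We write $N_G(v)$ for the set of neighbours of $v$, and $\rho(v)$ for the fraction of them that satisfy $P_1$ (0 if there are none). A *classifier* of dimension $d$ assigns a truth value to each pair $(G,v)$. The classifier *majority* accepts $v$ if $\rho(v)>1/2$.

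**Aggregation Functions** All multisets are finite. We write $A(x)$ for the multiplicity of $x$ in $A$, $|A|$ for the size of $A$, $A+B$ for the multiset union, and $f(A)$ for the image of $A$ under $f$, with multiplicities. An *aggregation function* on a non-empty set $X\subseteq\mathbb R^k$ is a map $\alpha$ from multisets over $X$ to some $\mathbb R^{k'}$. Its restriction to size $n\geq 1$ is a symmetric function $\alpha_n$ on $X^n$.

We call $\alpha$ a *monoid aggregation* if there is a commutative monoid $(X,\oplus,e)$ such that $\alpha(A)$ is the $\oplus$-sum of $A$, with $\alpha(\emptyset)=e$. For $t\ge0$ and $m\ge1$, let $i\equiv_{t,m}j$ mean that either $i=j$, or $i,j\ge t$ and $m$ divides $i-j$. An element $x$ has *infinite order* if its multiples $0x=e,x,2x,\dots$ are pairwise distinct. Otherwise there is a unique pair $(t,m)$, the *type* of $x$, such that $ix=jx$ if and only if $i\equiv_{t,m}j$. The monoid is *torsion* if every element has a type.

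We put $(t,m)\sqsubseteq(t',m')$ if $t\le t'$ and $m$ divides $m'$. This holds exactly when $\equiv_{t',m'}$ refines $\equiv_{t,m}$. Joins are given by maximum and least common multiple, and correspond to intersections of these relations. An *ideal* is a non-empty set of pairs closed downwards and under finite joins. For a torsion monoid, $D(\alpha)$ is the ideal generated by the types of its elements.

We call $\alpha$ an *average* if $|X|\ge2$, $\alpha$ maps non-empty multisets into $X$, and

$$\alpha_n(x,\dots,x)=x,\qquad \alpha(A+C)=\alpha\big(|A|\cdot\{\!\{\alpha(A)\}\!\}+C\big)\tag{1}$$

for all $n\geq1$, $x\in X$, $A\neq\emptyset$, and $C$. These are the idempotence and decomposability axioms of Kolmogorov (1930). An average is *regular* if every $\alpha_n$ is continuous and, for all $x,y\in X$, the averages of non-empty multisets over $\{x,y\}$ lie in a compact subset of $X$. If $X$ is an interval, the latter holds whenever $\min A\le\alpha(A)\le\max A$.

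We call $\alpha$ *analytic* if $X$ is open and connected and every $\alpha_n$ is real-analytic. No relation between different $\alpha_n$ is assumed.

**Graph Neural Networks** A layer of an AC-GNN($\alpha$) consists of finitely many *message functions* $f_1,\dots,f_r$ with values in $X$ and a combination function. It computes the new real vector

$$\lambda'(v)=\mathsf{comb}\Big(\lambda(v),\ \big(\alpha(\{\!\{f_j(\lambda(w))\}\!\}_{w\in N_G(v)})\big)_{j\le r}\Big).$$

In an ACR-GNN($\alpha$), $\mathsf{comb}$ also receives the same aggregates taken over all $w\in V$. A GNN has finitely many layers, followed by a classification function. Message, combination, and classification functions are arbitrary. For sum, mean, and max this is the architecture of Hauke and Wałęga (2026), because an extra layer can compute the messages.

A GNN is *simple* if its message functions are affine, its combination functions are affine maps followed by ReLU, and its classification function is a threshold test, all with rational coefficients. Messages must lie in $X$ for all labels that occur.

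**Logics** Formulae are built from $P_1,\dots,P_d$ using Boolean connectives and modalities.

- $\mathrm{ML}[t,m]$ has finite formulae and the modalities "the number of neighbours satisfying $\varphi$ is $\equiv_{t,m}i$". For an ideal $D$, $\mathrm{ML}[D]$ is the union of these logics over $(t,m)\in D$. Thus $\mathrm{ML}[1,1]$ is ML, and the union of all $\mathrm{ML}[t,1]$ is GML.
- $\mathcal{L}\mathrm{RML}_\omega$ has the modalities "there are neighbours, and a fraction exactly $r$ of them satisfy $\varphi$". It is an infinitary version of the ratio modal logic of Schönherr and Lutz (2026).
- $\mathcal{L}\mathrm{GML}_\omega$ has the modalities "exactly $i$ neighbours satisfy $\varphi$".

The last two logics allow infinite conjunctions and disjunctions, but each formula has finite modal depth. The *global version* of a logic also has the same modalities ranging over all nodes.

**Expressive Power** We write $\mathcal F\le\mathcal F'$ if every classifier in $\mathcal F$, of any dimension, is equivalent to one in $\mathcal F'$. We use $=$ and $<$ accordingly. Each result in Sections 3–6 has two readings, and the proofs cover both. In the local reading, GNN means AC-GNN. In the global reading, it means ACR-GNN, and all logics and colourings are taken in their global versions.

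## 3 Identities, Colour Refinement, and Logics

Max satisfies the identity $\alpha_3(x,x,y)=\alpha_2(x,y)$, and mean satisfies $\alpha_4(x,x,y,y)=\alpha_2(x,y)$. We begin by turning such identities into upper bounds. Identities without nesting play a similar role in constraint satisfaction (Barto, Opršal, and Pinsker 2018).

**Definition 1.** *A* theory *$\sim$ gives, for every set $T$, an equivalence relation on multisets over $T$, such that $A\sim B$ implies $f(A)\sim f(B)$ for every map $f:T\to T'$. The theory $\approx_\alpha$ of an aggregation function relates $A$ and $B$ if $\alpha(f(A))=\alpha(f(B))$ for all $f:T\to X$.*

We use three further theories. The first is equality. The second, $A\propto B$, holds if both multisets are empty or $A/|A|=B/|B|$. The third, $A\equiv_{t,m}B$, holds if $A(x)\equiv_{t,m}B(x)$ for all $x$.

Every theory defines a variant of colour refinement:

$$c^0(v)=\lambda(v),\qquad c^{i+1}(v)=\Big(c^i(v),\ \big[\{\!\{c^i(w)\}\!\}_{w\in N_G(v)}\big]_\sim\Big).$$

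The global version also records the class of $\{\!\{c^i(w)\}\!\}_{w\in V}$. Classes are taken among multisets over the countable set $C_i$ of round-$i$ colours occurring in graphs of the given dimension. Let $\mathrm{Inv}(\sim)$ be the family of classifiers that are functions of $c^\ell(v)$ for some $\ell$.

**Lemma 2.** *Let $\sim$ be a theory and $\alpha$ an aggregation function.*

*(a) If $A\sim B$ implies $A\approx_\alpha B$, then $\mathrm{GNN}(\alpha)\le\mathrm{Inv}(\sim)$.*

*(b) Suppose that for each $i$ there are finitely many maps $f_j:C_i\to X$ such that the values $\alpha(f_j(A))$ determine $[A]_\sim$. Then $\mathrm{Inv}(\sim)\le\mathrm{GNN}(\alpha)$.*

*Proof.* For (a), assume inductively that the label after layer $i$ is $g(c^i(v))$. The next layer receives the values $\alpha((f_j\circ g)(A))$, where $A$ is a multiset of colours whose class is recorded in $c^{i+1}(v)$. These values depend only on that class, so the next label is a function of $c^{i+1}(v)$.

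For (b), encode colours by natural numbers. Layer $i+1$ sends the messages $f_j$, recovers the required classes, and outputs the code of $c^{i+1}(v)$. The classification function is then chosen as needed. □

The three theories above correspond to our logics.

**Proposition 3.** *$\mathrm{Inv}(=)=\mathcal{L}\mathrm{GML}_\omega$, $\mathrm{Inv}(\propto)=\mathcal{L}\mathrm{RML}_\omega$, and $\mathrm{Inv}(\equiv_{t,m})=\mathrm{ML}[t,m]$.*

*Proof.* In each case, a modality applied to $\varphi$ depends only on the class of the multiset of truth values of $\varphi$. By induction and closure of theories under maps, a formula of depth at most $\ell$ is a function of $c^\ell$.

Conversely, suppose that each $c\in C_i$ is defined by a formula $\varphi_c$ of depth at most $i$. The class of a multiset over $C_i$ is determined by which modalities hold of which $\varphi_c$. Hence every colour in $C_{i+1}$ is defined by a conjunction of depth at most $i+1$. A classifier that is a function of $c^\ell$ is a disjunction of such formulae. For $\equiv_{t,m}$, each $C_i$ is finite by induction, so the formulae are finite. □

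For equality, the colourings are equivalent to standard colour refinement and, globally, to the folklore one-dimensional Weisfeiler-Leman algorithm. Hauke and Wałęga (2026, Theorems 8 and 9) show that the resulting classifiers are exactly those of AC-GNNs and ACR-GNNs with arbitrary aggregation. They also identify the global family with the infinitary two-variable counting logic $\mathcal{L}\mathrm{C}^2_\omega$.

To separate theories, we place two stars in one graph, so that readout cannot help.

**Lemma 4.** *Let $A\sim B$ be multisets over $\{0,1\}^d$. Take the disjoint union of two stars with equally labelled centres $u$ and $v$, whose leaves carry the labels $A$ and $B$, respectively. No classifier in $\mathrm{Inv}(\sim)$ separates $u$ from $v$.*

*Proof.* We show by induction that $c^i(u)=c^i(v)$ and that the colour of a leaf is a function $g_i$ of its label. In the inductive step, the centres see $g_i(A)\sim g_i(B)$, and every leaf sees the single colour $c^i(u)$. The global multiset is the same for all nodes. □

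**Proposition 5.** *The following hold:*

*(a) for an ideal $D$, $\mathrm{ML}[t,m]\le\mathrm{ML}[D]$ if and only if $(t,m)\in D$;*

*(b) $\mathrm{ML}[t,m]\le\mathcal{L}\mathrm{RML}_\omega$ if and only if $(t,m)\sqsubseteq(1,1)$;*

*(c) majority is in $\mathcal{L}\mathrm{RML}_\omega$, but in no $\mathrm{ML}[t,m]$.*

*Proof.* The positive claims are immediate. For the others, note that $\mathrm{ML}[t,m]$ expresses "$m$ divides the degree" and, if $t\ge1$, "the degree is $t-1$".

For (a), if these classifiers are in $\mathrm{ML}[D]$, they are in a single $\mathrm{ML}[t',m']$ with $(t',m')\in D$. By Lemma 4, they do not separate degree $n$ from degree $n+m'$ when $n\ge t'$. Taking for $n$ a large multiple of $m$ shows that $m$ divides $m'$. If $t>t'$, then $n=t-1$ gives a contradiction. So $(t,m)\sqsubseteq(t',m')$.

For (b), any two non-empty multisets over one label are proportional. By Lemma 4, the two classifiers exclude $m\ge2$ and $t\ge2$.

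For (c), apply Lemma 4 to stars whose numbers of $P_1$-leaves and other leaves are $(t+m,t)$ and $(t,t+m)$. □

## 4 Associative Aggregation

The main task in this section is to understand $\mathtt{sum}_{\mathbb N}$, summation on $X=\mathbb N$. Lemma 2(b) does not apply to it with the theory of equality. Indeed, infinitely many vectors in $\mathbb N^r$ are linearly dependent, so two different multisets of them have the same sum.

A size bound shared by all senders avoids such collisions (Xu et al. 2019), and Hauke and Wałęga (2026, Theorem 12) obtain one from readout. The next lemma shows that the senders need not share their bound. It uses power sums, as do Zaheer et al. (2017).

**Lemma 6.** *There is a function $\mathsf{enc}:\mathbb N^2\to\mathbb N$ such that the number $\sum_{i=1}^k\mathsf{enc}(n_i,c_i)$ determines the multiset $\{\!\{c_1,\dots,c_k\}\!\}$, provided that $n_i\ge k$ for all $i$. The bit length of $\mathsf{enc}(n,c)$ is polynomial in $n$ and the bit length of $c$.*

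*Proof.* Divide the binary positions into consecutive fields. For each $b=1,2,\dots$ there are fields $(b,0),\dots,(b,b)$, each of width $b^2+b$. Given $(n,c)$, let $b$ be the least positive integer with $n\le b$ and $c<2^b$. Let $\mathsf{enc}(n,c)$ contain $c^j$ in field $(b,j)$ for $0\le j\le b$, where $0^0=1$, and zeros elsewhere. Its length is $O(b^4)$.

Suppose that $k_b>0$ of the summands use a given $b$. Then $k_b\le k\le b$. The total placed in field $(b,j)$ is therefore less than $b2^{b^2}<2^{b^2+b}$, so no carry leaves a field. Hence the sum reveals $k_b$ and the first $k_b$ power sums of the corresponding numbers $c_i$. By Newton's identities, these determine the monic polynomial with those roots, and so the roots with their multiplicities. □

**Theorem 7.** *$\mathrm{GNN}(\mathtt{sum}_{\mathbb N})=\mathcal{L}\mathrm{GML}_\omega$. Moreover, each formula of depth $\ell$ is expressed by a GNN with at most $\ell+2$ layers, whose labels consist of natural numbers with bit length polynomial in $|V|$.*

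*Proof.* The upper bound follows from Lemma 2(a). For the converse, it suffices to compute $c^\ell$ for the theory of equality.

Without readout, the first layer computes degrees and the second computes

$$n(w)=\sum_{u\in N_G(w)}|N_G(u)|.$$

Both layers retain the input label, and later layers retain $n(w)$. Since edges are undirected, every neighbour $w$ of a node $v$ satisfies $n(w)\ge|N_G(v)|$.

To perform round $i+1$, each node $w$ sends $\mathsf{enc}(n(w),c)$, where $c$ is the code of $c^i(w)$. By Lemma 6, $v$ can recover the multiset of its neighbours' colours and compute $c^{i+1}(v)$. With readout, the first layer computes $n(w)=|V|$, which is a valid bound for both local and global sums.

Finally, encode colours as nested sorted lists. For fixed $\ell$ these have length polynomial in $|V|$, and $n(w)\le|V|^2$. The bound on labels follows. □

Theorem 7 contradicts Proposition 10 of Hauke and Wałęga (2026) and the non-simple half of their Corollary 11. Their argument invokes a lower bound of Grohe and Rosenbluth (2024). That bound concerns GNNs built from feedforward networks, and it does not extend to arbitrary combination functions.

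We can now classify all monoids. The finiteness argument in the torsion case follows the one for bounded aggregation (Cuenca Grau, Feng, and Wałęga 2026).

**Theorem 8.** *Let $\alpha$ be a monoid aggregation.*

- *If some element has infinite order, then $\mathrm{GNN}(\alpha)=\mathcal{L}\mathrm{GML}_\omega$.*
- *Otherwise, $\mathrm{GNN}(\alpha)=\mathrm{ML}[D(\alpha)]$.*

*Proof.* Let $x$ have infinite order. Modify the GNN of Theorem 7 to send $nx$ instead of $n$. The aggregate of $n_1x,\dots,n_kx$ is $(n_1+\dots+n_k)x$, which determines $n_1+\dots+n_k$. Together with Lemma 2(a), this proves the first item.

Now let the monoid be torsion, and consider a GNN($\alpha$). Every finite subset of $X$ generates a finite submonoid. By induction on layers, only finitely many labels and messages occur over all input graphs. Let $F$ consist of these messages and $e$, and let $(t,m)\in D(\alpha)$ be the join of their types. For $f:T\to F$, the value

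$$\alpha(f(A))=\bigoplus_{c\in T}A(c)f(c)$$

depends only on the $\equiv_{t,m}$-class of $A$. Lemma 2(a), applied to the restriction of $\alpha$ to $F$, places the classifier in $\mathrm{ML}[t,m]$.

For the converse, it suffices to consider a pair $(t,m)$ that is the join of the types of some $x_1,\dots,x_s$. For the theory $\equiv_{t,m}$, each $C_i$ is finite. For $c\in C_i$ and $j\le s$, let $f_{c,j}$ map $c$ to $x_j$ and all other colours to $e$. The values $\alpha(f_{c,j}(A))=A(c)x_j$ determine every $A(c)$ up to $\equiv_{t,m}$. Lemma 2(b) applies. □

The order between the resulting levels is also determined.

**Corollary 9.** *For torsion monoid aggregations, $\mathrm{GNN}(\alpha)\le\mathrm{GNN}(\beta)$ if and only if $D(\alpha)\subseteq D(\beta)$, and every ideal occurs as some $D(\alpha)$. A monoid aggregation yields $\mathcal{L}\mathrm{GML}_\omega$ if and only if it can express majority.*

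*Proof.* Both equivalences follow from Theorem 8 and Proposition 5. An ideal $D$ is realised by the direct sum of the monoids $\mathbb N/{\equiv_{t,m}}$ over $(t,m)\in D$. This monoid is countable, so its elements can be identified with real numbers. □

## 5 Averaging Aggregation

For the arithmetic mean, messages that are linearly independent over $\mathbb Q$ reveal the distribution of the neighbours' colours. We show that every regular average either admits messages with this effect or ignores multiplicities entirely. Kolmogorov's representation theorem would give this for strictly increasing averages on an interval. We assume neither monotonicity nor dimension one.

Let $\alpha$ be an average. Applying (1) to each of $k$ copies of $A$ gives $\alpha(kA)=\alpha(A)$. We may therefore apply $\alpha$ to finitely supported probability distributions with rational weights. Write $\langle x\rangle$ for the point mass at $x$. Clearing denominators and applying (1) gives

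$$\alpha\Big(\sum_ip_i\mu_i\Big)=\alpha\Big(\sum_ip_i\langle\alpha(\mu_i)\rangle\Big).\tag{2}$$

In this section, all convex combinations have rational coefficients. Let $I$ be a non-empty convex subset of a $\mathbb Q$-vector space $W$. Call $h:I\to X$ *affine* if $h(\sum_ip_iu_i)=\alpha(\sum_ip_i\langle h(u_i)\rangle)$ for all convex combinations. Let $I^\circ$ be the set of $w\in I$ such that, for every $z\in W$, we have $w+\varepsilon z\in I$ for some rational $\varepsilon>0$.

The following lemma adapts a cancellation argument from the theory of barycentric algebras, where the alternative between convex sets and semilattices goes back to Neumann (1970).

**Lemma 10.** *Let $h:I\to X$ be affine, and let*

$$Z=\{q(u'-u)\mid q\in\mathbb Q,\ u,u'\in I,\ h(u)=h(u')\}.$$

*Then $Z$ is a subspace of $W$. For $w,w'\in I^\circ$, we have $h(w)=h(w')$ if and only if $w'-w\in Z$.*

*Proof.* The set $Z$ is closed under scalar multiples, and every element has a representation with $q>0$. A sum $q_1(u_1'-u_1)+q_2(u_2'-u_2)$ equals $(q_1+q_2)(u'-u)$, where $u$ and $u'$ are the convex combinations with weights $q_i/(q_1+q_2)$. As $h$ is affine, $h(u)=h(u')$. So $Z$ is a subspace.

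The forward implication holds by definition. Conversely, let $w'-w=q(u'-u)$ with $q>0$ and $h(u)=h(u')$. Put $p=q/n$ for an integer $n>q$. Since $w,w'\in I^\circ$, for large $n$ the point

$$z_y=\frac{y-pu}{1-p}$$

lies in $I$ for both $y=w$ and $y=w'$. By convexity, it does so for every $y$ on the segment between them. For each such $y$,

$$h(y)=h(pu+(1-p)z_y)=h(pu'+(1-p)z_y)=h(y+p(u'-u)).$$

Starting from $w$, we reach $w'$ in $n$ such steps. □

**Theorem 11.** *Let $\alpha$ be a regular average. If $\alpha(A)$ depends only on the set of elements of $A$, then $\mathrm{GNN}(\alpha)=\mathrm{ML}$. Otherwise, $\mathrm{GNN}(\alpha)=\mathcal{L}\mathrm{RML}_\omega$.*

*Proof.* A constant message different from $\alpha(\emptyset)$ tests whether a multiset is empty. When applying Lemma 2(b), we may thus consider only non-empty multisets.

Suppose first that $\alpha$ ignores multiplicities. Lemma 2(a) gives $\mathrm{GNN}(\alpha)\le\mathrm{ML}[1,1]$. Choose distinct $x,y\in X$ and put $z=\alpha_2(x,y)$. By symmetry, assume $z\neq x$. By (2), $\alpha_2(x,z)=\alpha(\frac34\langle x\rangle+\frac14\langle y\rangle)=z$. So the map sending a colour $c$ to $z$, and all other colours to $x$, detects whether $c$ occurs. There are finitely many colours, and Lemma 2(b) gives the converse inclusion.

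Now suppose that $\alpha(\mu)\neq\alpha(\nu)$ for distributions $\mu,\nu$ with the same support. Lemma 2(a) gives $\mathrm{GNN}(\alpha)\le\mathrm{Inv}(\propto)$. For the converse, we construct $x_1,x_2,\dots\in X$ such that $\alpha(\sum_ip_i\langle x_i\rangle)$ determines the distribution $(p_i)$.

*Step 1: an injective segment.* For small rational $\varepsilon>0$, both $\mu'=\mu+\varepsilon(\mu-\nu)$ and $\nu'=\nu+\varepsilon(\nu-\mu)$ are distributions. For rational $q\in[0,1]$, put

$$s(q)=\alpha\big((1-q)\mu'+q\nu'\big)=\alpha\big((1-q)\langle\alpha(\mu')\rangle+q\langle\alpha(\nu')\rangle\big).$$

By (2), $s$ is affine. It takes the values $\alpha(\mu)$ and $\alpha(\nu)$ at interior points. The only subspaces of $\mathbb Q$ are $0$ and $\mathbb Q$, so Lemma 10 shows that $s$ is injective on $(0,1)\cap\mathbb Q$. By regularity, its image lies in a compact subset of $X$.

*Step 2: extension to sequences.* Let $W$ be the space of bounded rational sequences. Let $I$ and $J$ consist of the sequences with all terms in $[0,1]$ and in $[1/3,2/3]$, respectively. Then $J$ is convex and $J\subseteq I^\circ$. Fix a non-principal ultrafilter $\mathcal U$ on $\mathbb N$, and define $h:I\to X$ by

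$$h(u)=\lim_{n\to\mathcal U}s(u_n).$$

The limit exists by compactness. Since $s$ is affine and the functions $\alpha_n$ are continuous, $h$ is affine. Let $Z$ be the subspace given by Lemma 10 for $h$.

*Step 3: $h(J)$ is uncountable.* Let $K$ be the closure of $s((1/3,2/3)\cap\mathbb Q)$. It is compact and contained in $h(J)$. Choose pairwise distinct rationals $q_n\in(1/3,2/3)$ such that $s(q_n)$ converges. The sequences $(q_n)$ and $(q_{n+1})$ have the same image under $h$. Hence their difference $z$ belongs to $Z$, and no term of $z$ is zero.

Take a rational $q\in(1/3,2/3)$. For small rational $\varepsilon>0$, all terms $q+\varepsilon z_n$ lie in $(1/3,2/3)$. Comparing this sequence with the constant sequence $q$, Lemma 10 gives

$$\lim_{n\to\mathcal U}s(q+\varepsilon z_n)=s(q).$$

All points $s(q+\varepsilon z_n)$ belong to $K$ and, by Step 1, differ from $s(q)$. So $s(q)$ is not isolated in $K$. The points $s(q)$ are dense in $K$, so $K$ has no isolated points. A non-empty compact metric space without isolated points is uncountable.

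*Step 4: independent messages.* By Lemma 10 and Step 3, $J$ meets uncountably many cosets of $Z$. Finite-dimensional spaces over $\mathbb Q$ are countable. Therefore $J$ contains $w_1,w_2,\dots$ that are linearly independent modulo $Z$. Put $x_i=h(w_i)$. Then

$$\alpha\Big(\sum_ip_i\langle x_i\rangle\Big)=h\Big(\sum_ip_iw_i\Big).$$

By Lemma 10, this value determines $\sum_ip_iw_i$ modulo $Z$, and hence all $p_i$. Assigning distinct $x_i$ to the countably many colours, we conclude by Lemma 2(b). □

Combining Theorems 8 and 11 with Proposition 5, we obtain two gaps.

**Corollary 12.** *If $\alpha$ is a monoid aggregation or a regular average, then $\mathrm{GNN}(\alpha)$ lies neither strictly between $\mathrm{GNN}(\mathtt{max})$ and $\mathrm{GNN}(\mathtt{mean})$, nor strictly between $\mathrm{GNN}(\mathtt{mean})$ and $\mathrm{GNN}(\mathtt{sum})$.*

## 6 Analytic Aggregation

Attention, moments, and degree scalers generally satisfy neither associativity nor (1). For analytic functions no such law is needed, because generic messages attain the upper bound of Lemma 2. This use of genericity follows Amir et al. (2023), who applied it to sums.

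**Theorem 13.** *If $\alpha$ is analytic, then $\mathrm{GNN}(\alpha)=\mathrm{Inv}(\approx_\alpha)$. Moreover, for every aggregation function $\beta$, we have $\mathrm{GNN}(\beta)\le\mathrm{GNN}(\alpha)$ if and only if $A\approx_\alpha B$ always implies $A\approx_\beta B$.*

*Proof.* Choose the messages $f(c)$, for $c\in C_i$, independently from a probability distribution with a density on $X$. Suppose that $A\not\approx_\alpha B$. Then $\alpha(f(A))-\alpha(f(B))$ is an analytic function of finitely many messages. Its domain is open and connected, and it is not identically zero. So it vanishes with probability zero. There are countably many pairs $A,B$, so some $f$ separates all inequivalent pairs. Lemma 2 gives the first claim and the backward direction of the second.

For the forward direction, suppose that $A\approx_\alpha B$ but $A\not\approx_\beta B$. Rename their elements as distinct labels in some $\{0,1\}^d$. A one-layer GNN($\beta$) separates the two centres in Lemma 4, whereas no GNN($\alpha$) does. □

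A mild assumption confines analytic functions to the interval between mean and sum. Let $\mathrm{diag}_n(x)=\alpha_n(x,\dots,x)$.

**Corollary 14.** *Let $\alpha$ be analytic, with every $\mathrm{diag}_n$ non-constant. Then*

$$\mathcal{L}\mathrm{RML}_\omega\le\mathrm{GNN}(\alpha)\le\mathcal{L}\mathrm{GML}_\omega.$$

*Equality holds on the left if and only if $\alpha(kA)=\alpha(A)$ for all $A$ and $k\ge1$. It holds on the right if and only if the functions $\mathrm{diag}_n$ are pairwise distinct.*

*Proof.* Let $A\approx_\alpha B$. Constant messages show that either both are empty, or their sizes $n,n'$ are positive and $\mathrm{diag}_n=\mathrm{diag}_{n'}$. In the latter case, choose $x$ at which the Jacobian $M$ of this function is non-zero. Differentiate $\alpha(f(A))=\alpha(f(B))$ with respect to $f(c)$, at the point where all messages equal $x$. By symmetry of $\alpha_n$ and $\alpha_{n'}$,

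$$\frac{A(c)}{n}M=\frac{B(c)}{n'}M.$$

Thus $A\propto B$. It follows that $\approx_\alpha$ is $\propto$ exactly when $\alpha(kA)=\alpha(A)$ always holds. If the diagonals are distinct, then also $n=n'$, so $\approx_\alpha$ is equality. If $\mathrm{diag}_n=\mathrm{diag}_{n'}$ for some $n\neq n'$, then $n$ and $n'$ copies of one element are equivalent. Since mean and sum are analytic, with theories $\propto$ and equality, Theorem 13 gives all the claims. □

In contrast to Corollary 12, this interval is large. For a proper subset $S$ of the positive integers with $1\in S$, let $\alpha_S(A)$ be the mean of $A$ together with a bit stating whether $|A|\in S$. By Theorem 13, these continuum many functions are pairwise incomparable.

Theorems 8, 11, and 13 remain true if messages may also depend on the receiver's label, as in attention with queries. Indeed, $c^{i+1}(v)$ records $c^i(v)$, so the proof of Lemma 2(a) is unchanged. So is the finiteness argument in Theorem 8.

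## 7 Simple GNNs and the Limits of the Classification

We now examine the assumptions made above, starting with unrestricted combination functions. The torsion case does not need them.

**Proposition 15.** *If $\alpha$ is a torsion monoid aggregation on $X\subseteq\mathbb Q^k$, then simple GNN($\alpha$) $=\mathrm{ML}[D(\alpha)]$, in both the local and the global reading.*

*Proof.* In the lower bound of Theorem 8, represent colours by one-hot vectors. The messages $f_{c,j}$ are then affine. The initial encoding, the updates, and the final decision are Boolean-valued maps on finite sets of rational vectors. Each such map is computed by two simple layers: project the finite set injectively onto a line, and interpolate piecewise linearly. □

For averages the situation is different. Let $\mathtt{pm}_p$ be the power mean $(\frac1n\sum_ix_i^p)^{1/p}$ on $\mathbb R_{\ge0}$, with value 0 on the empty multiset. By Theorem 11, all power means are equally expressive in general GNNs. In simple GNNs they give an infinite antichain.

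We use three facts about semialgebraic sets (Bochnak, Coste, and Roy 1998). They are closed under first-order definitions. Such a set with empty interior lies in the zero set of a non-zero polynomial. The members of a semialgebraic family have a bounded number of connected components.

**Theorem 16.** *For distinct primes $p$ and $q$, simple AC-GNN($\mathtt{pm}_p$) $\not\le$ simple AC-GNN($\mathtt{pm}_q$).*

*Proof.* Put $g(r)=(1+r^{1/p})^p$. Consider the classifier that accepts $v$ if the arithmetic mean of $g(\rho(w))$ over its neighbours exceeds $(3/2)^p$. With $\mathtt{pm}_p$, one layer computes $1+\rho(w)^{1/p}$, and a second aggregates these values. A threshold at $3/2$ completes a simple GNN. Suppose that a simple AC-GNN($\mathtt{pm}_q$) $\mathcal N$ expresses the same classifier.

Choose distinct rationals $r_1,\dots,r_n\in(0,1/2)$, with some on each side of $2^{-p}$. We fix $n$ later. Let $\Delta$ be the open simplex of distributions on $\{1,\dots,n\}$. For rational $\mu\in\Delta$, build a graph with $k$ *roots* and some *middle nodes*, where every $2kr_i$ is an integer. A fraction $\mu_i$ of the middle nodes has kind $i$. A node of kind $i$ is adjacent to all roots and to $k$ private leaves, of which $2kr_i$ satisfy $P_1$. No other node satisfies $P_1$. Thus $\rho=r_i$ at nodes of kind $i$.

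Let $h$ list the labels of a root over all layers. A middle node with ratio $r$ receives aggregates of the form

$$\big(\tfrac12a^q+rb^q+(\tfrac12-r)c^q\big)^{1/q},$$

where $a,b,c$ are messages from the roots and from its two sorts of leaves. Its labels, and those of its leaves, are therefore functions of $(r,h)$. Replace all messages by their positive parts, which changes no actual computation. These functions are then defined for all real $h$ and $r\in(0,1/2)$. They are built from addition, multiplication, ReLU, and $q$th roots.

Let the vector $\mathbf m(r,h)$ list the $q$th powers of all messages sent by the middle node. A root receives the $q$th roots of the entries of $\sum_i\mu_i\mathbf m(r_i,h)$. Layer by layer, this defines a semialgebraic function $h(\mu)$ for all real $\mu\in\Delta$. Induction on layers also shows that, for $\mu,\mu+\delta\in\Delta$,

$$\sum_i\delta_i\mathbf m(r_i,h(\mu))=0\quad\text{implies}\quad h(\mu+\delta)=h(\mu).\tag{3}$$

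Put $L(\mu)=\sum_i\mu_ig(r_i)-(3/2)^p$. This affine function takes both signs on $\Delta$. The set of $\mu$ for which $h(\mu)$ is accepting agrees with $\{L>0\}$ at rational points. The symmetric difference of these two sets is thus semialgebraic with empty interior. In affine coordinates on $\Delta$, it lies in the zero set of a polynomial $L^jQ$, where $L$ does not divide $Q$. Choose $\mu\in\Delta$ with $L(\mu)=0$ and $Q(\mu)\ne0$.

Suppose that $\sum_i\delta_i=0$ and $\sum_i\delta_i\mathbf m(r_i,h(\mu))=0$. If $\sum_i\delta_ig(r_i)\neq0$, then for small $\varepsilon>0$ exactly one of $\mu\pm\varepsilon\delta$ is accepted, contradicting (3). By linear algebra, there are therefore a real $a_0$ and a real vector $\mathbf a$ such that

$$g(r)=a_0+\mathbf a\cdot\mathbf m(r,h)\tag{4}$$

holds for $h=h(\mu)$ and $r=r_1,\dots,r_n$.

The solution sets of (4), as $(a_0,\mathbf a,h)$ varies, form a semialgebraic family that depends only on $\mathcal N$ and $p$. Choose $n$ above the bound on their number of components. Then, for the parameters found above, (4) holds on an open interval.

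Shrink the interval so that every ReLU argument and every radicand is identically zero or has a constant non-zero sign. All intermediate functions of $r$ are then analytic. So $g$ belongs to a field of real meromorphic functions obtained from $\mathbb R(r)$ by repeatedly adjoining $q$th roots.

Each adjunction has degree 1 or $q$. Indeed, as $q$ is prime, $Y^q-y^q$ is either irreducible over the current field or has a root $b$ in it. In the latter case $y=\pm b$, since the functions are real. Hence the degree of $g$ over $\mathbb R(r)$ is a power of $q$.

However, $\mathbb R(r^{1/p})$ has degree $p$ over $\mathbb R(r)$, with basis $r^{j/p}$ for $0\le j<p$. The coefficient of $r^{1/p}$ in $g$ is $p$, so $g\notin\mathbb R(r)$. Thus $g$ has degree $p$, a contradiction. □

Finally, Theorem 8 needs undirected edges, and Theorem 11 needs compactness. Let $\mathtt{mean}_{\mathbb Q}$ be the arithmetic mean on $X=\mathbb Q$. It satisfies every condition on regular averages except compactness.

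**Proposition 17.** *We have $\mathrm{ML}<$ AC-GNN($\mathtt{mean}_{\mathbb Q}$) $<\mathcal{L}\mathrm{RML}_\omega$. On directed graphs, where neighbours are out-neighbours, AC-GNN($\mathtt{sum}_{\mathbb N}$) expresses majority but not all of $\mathcal{L}\mathrm{GML}_\omega$.*

*Proof.* Both functions express ML and majority using messages 0 and 1. Let $\psi$ state that all values of $\rho$ occurring among the neighbours occur equally often. It is a function of $c^2$ for $\propto$, so it belongs to both infinitary logics. We show that neither architecture expresses it.

Take a GNN with $r$ message functions in total, and put $n=r+2$. For a vector $\mathbf a$ of $n$ positive integers, let $T_{\mathbf a}$ be the tree whose root has $a_i$ children of kind $i$. Such a child has $i+1$ leaves, of which $i$ satisfy $P_1$. No other node satisfies $P_1$. In the directed case, edges point away from the root. Different kinds have different values of $\rho$, so $\psi$ holds at the root exactly when $\mathbf a$ is constant.

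Let $\mathbf m_i\in\mathbb Q^r$ list the messages sent by the child of kind $i$ in $T_{\mathbf 1}$. There is a non-zero integer vector $\delta$ with $\sum_i\delta_i=0$ and $\sum_i\delta_i\mathbf m_i=0$. For $k>\max_i|\delta_i|$, the classifier $\psi$ separates the roots of $T_{k\mathbf 1}$ and $T_{k\mathbf 1+\delta}$.

In the directed case, the children's messages do not depend on $\mathbf a$, so both roots receive the same sums. For $\mathtt{mean}_{\mathbb Q}$, induction on layers shows that each node in either tree has the label of its counterpart in $T_{\mathbf 1}$. Indeed, both roots receive the entries of $\frac1n\sum_i\mathbf m_i$. In both cases the GNN fails to separate the roots. □

## 8 Conclusions

We have classified monoid aggregations, regular averages, and analytic aggregation functions by the uniform expressiveness of the resulting GNNs, on undirected graphs and with unrestricted combination and classification functions. In the first two families, the only levels besides those of sum and mean are finitary logics with threshold and modulo counting, of which max gives one. Readout adds global modalities and leaves the order of these levels unchanged.

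Several cases remain outside the classification. It does not cover the median, or GNNs that use both mean and a torsion monoid that counts. For simple GNNs, Theorem 16 shows that averages give infinitely many incomparable levels. It would be interesting to know whether piecewise linear monoids nevertheless admit a classification in that setting.

## AI Declaration

The results, proofs, and text of this paper were produced by an AI system.
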